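# Any Two but Not All Three: Fairness, Interpretability, and Privacy in Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fairness is known to conflict with interpretability, and with privacy. We show that there is also a conflict that no pair of these requirements reveals: there are learning problems in which any two can be met with a constant number of examples, while all three together force trivial accuracy. The results allow approximate differential privacy, approximate fairness, and a probability of failure. The first main result concerns spherical Gaussian populations with $d$ features. Without privacy, one linear test is fair and accurate. With privacy, a fair and accurate classifier needs either $\Omega(\sqrt d/\epsilon)$ examples or $2^{\Omega(\sqrt d)}$ convex cells, and both bounds are tight. A variant applies to every model with a short description. The second main result covers every family of deterministic classifiers of finite VC dimension. On an infinite feature space, no finite sample lets a private learner using such a family guarantee both fairness and non-trivial accuracy.

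## 1 Introduction

A lender may be required to treat demographic groups alike, to use a model that people can inspect, and to protect the people in its training data. It is natural to check such requirements two at a time. This work asks whether that is enough.

Agarwal (2020) put the three requirements side by side and proved two pairwise results. Simple classifiers, modelled as coarse partitions of the applicants, can be improved in both fairness and accuracy. Also, a learner with pure differential privacy that is always fair, on every distribution, must output a constant classifier. That paper asks what happens for linear classifiers, for well-behaved distributions, and for learners that are fair only with high probability. It also asks how interpretability interacts with privacy. We address these questions by proving that the three requirements form a trilemma.

The **first main result** concerns a Gaussian population in which the qualified members of a minority differ from everyone else by a small shift in each of many features. A non-private learner finds a fair linear classifier from one such applicant. A private learner can be equally fair with a very long list of rules. It can also be simple and accurate by overlooking the minority. However, every private learner satisfies, in expectation,

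$$2\cdot\text{accuracy}-1\ \le\ \text{unfairness}+\frac{2\epsilon m+\ln s}{\kappa}.$$

Here $m$ is the expected number of qualified minority examples, $s$ is the number of convex cells of the classifier, and $\kappa$ can be of order $\sqrt d$. Thus privacy can turn a fair model with two cells into one with exponentially many. In a variant, privacy raises the description length of a fair model from a constant to $\Omega(\epsilon n)$ bits on $n$ examples, whatever the model's form.

The **second main result** needs no particular definition of a simple model. It assumes only that the learner outputs deterministic classifiers from a family of finite VC dimension. Equalising rates between groups often requires accepting a fraction of a cell of applicants. A threshold can do this if it is placed using the data, and a random hash function can do it without data. We show that no private learner with a finite-VC range can do it on all populations, for any finite $\epsilon$ and any sample size. The dependence on the privacy parameter $\delta$ is exact.

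## 2 Related Work

Kleinberg and Mullainathan (2019) introduced the partition model of simplicity. Conflicts between privacy and fairness appear in Cummings et al. (2019), Agarwal (2020), and Sanyal, Hu, and Yang (2022), while Jagielski et al. (2019) give private and approximately fair learners. Ferry et al. (2023) survey the interactions among all three requirements. We know of no earlier theorem in which every pair is attainable and the triple is not.

The closest formal counterpart of interpretability in private learning is proper learning. Beimel et al. (2014) separate proper from improper learning under pure privacy, using hashing. Under approximate privacy, classes of finite Littlestone dimension can be learned properly (Ghazi et al. 2021). The lower bounds of Alon et al. (2019) and Stemmer and Tsfadia (2026) hold for all private learners, so complex models offer no escape there. In our problems they do.

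Our first result uses a weak-signal cluster of the kind studied in work on memorisation (Brown et al. 2021; Feldman, Kornowski, and Lyu 2025). The latter paper applies strong data processing inequalities to Gaussian clusters, and the scale $\sqrt d$ already appears there. Claim 3 is a direct privacy counterpart of those bounds. It is related to fingerprinting (Bun, Ullman, and Vadhan 2014), but does not extract a mean estimate from the classifier. Our long rule list is the random polytope of Nazarov (2003). De, Nadimpalli, and Servedio (2024) bound the number of facets needed to approximate a ball; Claim 4 treats arbitrary convex partitions.

Our second result uses Ramsey's theorem, following Alon et al. (2019). For threshold classifiers it reduces to the impossibility of privately finding an interior point (Bun et al. 2015). The new content is that no other finite-VC family helps, although the task is privately solvable. Cotter, Narasimhan, and Gupta (2019) proposed hashing to derandomise fair classifiers, and noted that the resulting decisions are disorderly.

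## 3 Trade-Offs on Gaussian Populations

**Informal Version of Result** A private learner with few minority examples cannot discover the direction in which qualified minority applicants differ. To accept them, it must accept applicants who differ in almost any direction. This takes exponentially many cells. The constructions showing that any two requirements are compatible are in the appendix.

### 3.1 Formalising the Framework

**Classifiers** An applicant has features, belongs to group $A$ or $D$, and is *good* or *bad*. A classifier maps the features and the group to an acceptance probability. It is *group agnostic* if it ignores the group. All maps are assumed measurable.

**Fairness** Let $TP_G$ and $FP_G$ be the acceptance rates of good and bad applicants in group $G$, and let $FN_G=1-TP_G$. We measure unfairness by the violation of equalised odds,

$$U=|TP_A-TP_D|+|FP_A-FP_D|.$$

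We also treat $FN_D+FP_A$, the objective of Agarwal (2020) with equal weights.

**Definition** (Differential privacy). *A learner $\mathcal L$ is $(\epsilon,\delta)$-private if, for all databases $S,S'$ differing in one record and all events $E$,*
$$\Pr[\mathcal L(S)\in E]\le e^\epsilon\Pr[\mathcal L(S')\in E]+\delta.$$

The same inequality then holds for expectations of $[0,1]$-valued functions of the output.

**Population** Group $D$ has mass $p\in(0,1/2]$, and half of each group is good. The features are a credential bit and a vector $x\in\mathbb R^d$. Exactly the good members of $A$ hold the credential. Good members of $D$ have $x\sim N(\theta,I)$, and everyone else has $x\sim N(0,I)$.

The only unknown is the shift $\theta$, which is drawn once from $N(0,I/\kappa)$, where $\kappa\ge1$. The learner receives $n$ labelled records, independent given $\theta$. We write $m=pn/2$ for the expected number of good members of $D$ among them. Expectations are over $\theta$, the records, and the learner.

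**Definition** (Simple classifier). *A classifier has $s$ cells if, on members of $D$, it is constant on each part of a partition of $\mathbb R^d$ into at most $s$ convex sets.*

The partition may depend on the data, and each cell may have any acceptance probability. A linear classifier has two cells. A decision tree or rule list with $s$ leaves and a linear test at each node has $s$ cells. So does a nearest-prototype rule with $s$ prototypes.

Throughout this section, $0<\epsilon\le1$ and

$$\delta\le\frac{\epsilon}{4(\kappa+n)\ln(6d/\epsilon)}.\tag{1}$$

### 3.2 Result

**Theorem 1.** *If an $(\epsilon,\delta)$-private learner outputs classifiers with $s$ cells, then*
$$\mathbb E[TP_D-FP_D]\le B,\qquad\text{where } B=\frac{2\epsilon m+\ln s}{\kappa}.$$
*Consequently $\mathbb E[\mathrm{Accuracy}]\le\frac12+\frac12(\mathbb E[U]+B)$. For group agnostic classifiers, $\mathbb E[FN_D+FP_A]\ge1-B$.*

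Call a learner *$\alpha$-successful* if its outputs are group agnostic, accept every credential holder, and satisfy $\mathbb E[FN_D+FP_A]\le\alpha$. Its expected error and its expected unfairness are then both at most $\alpha$.

**Theorem 2.** *For every $\alpha\in(0,1)$ there is a constant $C$ such that, whenever $d\ge C\kappa^2$, the following learners exist.*

1. *(Fair and simple.) If $m\ge C$, an $\alpha$-successful learner with two cells.*
2. *(Fair and private.) An $\alpha$-successful learner that ignores the data and outputs a rule list with at most $e^{C\kappa}$ cells.*
3. *(Simple and private.) A learner that ignores the data, uses one cell, and has error $p/2$.*
4. *(All three.) If $\epsilon m\ge C\kappa$, an $\alpha$-successful $(\epsilon,0)$-private learner with two cells.*

Fix small constants $p$ and $\alpha$, and take $d=\lceil C\kappa^2\rceil$. Any two requirements are then met with high accuracy from $O(1)$ records. By Theorem 1, meeting all three with high accuracy requires

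$$\epsilon n+\ln s=\Omega(\sqrt d).$$

Parts 2 and 4 show that this condition is also sufficient, up to its constant.

The proof of Theorem 1 compares three applicants: a good member of $D$, a bad member of $D$, and a *stranger* whose shift is drawn afresh. The stranger's features have law $N(0,(1+1/\kappa)I)$. Privacy prevents the classifier from telling the good applicant from the stranger. Simplicity prevents it from telling the stranger from the bad applicant.

**Claim 3.** *Let $\theta\sim N(0,I/\kappa)$. Given $\theta$, let $x,x_1,\dots,x_M$ be independent draws from $N(\theta,I)$, where $M\le n$. Let $h:\mathbb R^d\to[0,1]$ be the output of any $(\epsilon,\delta)$-private algorithm on $S=(x_1,\dots,x_M)$. If $z_0\sim N(0,(1+1/\kappa)I)$ is independent of everything else, then*
$$\mathbb E\,h(x)-\mathbb E\,h(z_0)\le 2\epsilon M/\kappa.$$

*Proof.* The case $M=0$ is immediate. Otherwise, we remove the dependence of the test point on $S$ gradually. For $a\in\mathbb R_{\ge0}^M$ and $\sigma\ge1$, put $|a|=\sum_i a_i$ and

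$$z=\sum_i a_ix_i+\sigma g,\qquad F(a,\sigma)=\mathbb E\,h(z),$$

where $g\sim N(0,I)$ is independent. By Gaussian conjugacy, $\mathbb E\,h(x)=F(a,\sigma)$ for

$$a_i=\frac1{\kappa+M},\qquad\sigma^2=1+\frac1{\kappa+M}.$$

We start from these values.

*One step.* Choose $i$ with $a_i$ largest. Given the other records $S_{-i}$, the record $x_i$ has law

$$N\Big(\frac{\sum_{j\ne i}x_j}{\kappa+M-1},\ vI\Big),\qquad v=1+\frac1{\kappa+M-1}\le2.$$

Let $x_i'$ be a fresh draw from this law. Replace $x_i$ by $x_i'$ in the formula for $z$, leaving the algorithm's input unchanged. This preserves the marginal law of $z$. Given $S$, the new test point is distributed as the one with parameters

$$a_i'=0,\qquad a_j'=a_j+\frac{a_i}{\kappa+M-1}\ \ (j\ne i),\qquad \sigma'^2=\sigma^2+va_i^2.$$

In particular,

$$|a|-|a'|=\frac{\kappa\,a_i}{\kappa+M-1}.\tag{2}$$

We next show that

$$F(a,\sigma)-F(a',\sigma')\le\epsilon a_i+2\delta.\tag{3}$$

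Condition on $S_{-i}$, and let $u=\sum_{j\ne i}a_jx_j$. For a fixed $f:\mathbb R^d\to[0,1]$, define

$$\varphi_f(y)=\mathbb E_g f(u+a_iy+\sigma g),\qquad \psi_f(y)=\varphi_f(y)-\mathbb E\,\varphi_f(x_i').$$

The left side of (3) is the average of $\psi_h(x_i)$, and $|\psi_f|\le1$. We have

$$\nabla\varphi_f(y)=\frac{a_i}{\sigma}\,\mathbb E_g[g\,f(u+a_iy+\sigma g)].$$

This has norm at most $a_i/\sqrt{2\pi}$, because the positive part of a standard normal variable has mean $1/\sqrt{2\pi}$. The Gaussian Poincaré inequality, $\mathrm{Var}\,\varphi\le v\,\mathbb E\|\nabla\varphi\|^2$, now gives $\mathbb E|\psi_f(x_i)|\le a_i/\sqrt\pi$.

Let $h'$ be the algorithm's output when $x_i$ is replaced by $x_i'$ in its input. Given $S_{-i}$, it is independent of $x_i$. Hence $\psi_{h'}(x_i)$ has mean zero, and its positive and negative parts have a common mean $\mu\le a_i/(2\sqrt\pi)$. Applying privacy to each part gives

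$$\mathbb E\,\psi_h(x_i)\le(e^\epsilon\mu+\delta)-e^{-\epsilon}(\mu-\delta)\le\frac{\sinh\epsilon}{\sqrt\pi}\,a_i+2\delta.$$

Since $\epsilon\le1$, this proves (3).

*Summing the steps.* Perform

$$T=\Big\lceil\frac{M(\kappa+M)}{\kappa}\ln\frac{2\sqrt d}{\epsilon}\Big\rceil\le\frac{M(\kappa+M)}{\kappa}\ln\frac{6d}{\epsilon}$$

steps. Initially $|a|=M/(\kappa+M)$, so by (2) the chosen coefficients $a_i$ sum to at most $M/\kappa$. By (1) and (3), the total decrease in $F$ is at most

$$\epsilon M/\kappa+2\delta T\le 3\epsilon M/(2\kappa).$$

Since $a_i\ge|a|/M$, each step multiplies $|a|$ by at most $1-\kappa/(M(\kappa+M))$. At the end, therefore, $|a|\le\epsilon M/(2\kappa\sqrt d)$.

Each coordinate of $\sum_i a_ix_i$ has variance at most $2|a|^2$. The mutual information between $S$ and the final test point thus satisfies

$$I(S;z)\le\tfrac d2\ln(1+2|a|^2)\le d|a|^2.$$

The marginal law of $z$ is still that of $z_0$. By Pinsker's inequality, the final value of $F$ is within $|a|\sqrt d\le\epsilon M/(2\kappa)$ of $\mathbb E\,h(z_0)$. Adding the two bounds proves the claim. □

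**Claim 4.** *Let $h:\mathbb R^d\to[0,1]$ be constant on each part of a partition into $s$ convex sets. Then*
$$\mathbb E_{z\sim N(0,(1+1/\kappa)I)}h(z)-\mathbb E_{z\sim N(0,I)}h(z)\le\frac{\ln s}{\kappa}.$$

*Proof.* Fix a cell $P$ of positive volume, and let $q(v)$ be its probability under $N(0,vI)$. Let $\nu$ be this Gaussian conditioned on $P$, and let $\mu$ be the mean of $\nu$.

Conditioning $N(0,vI)$ on a convex set gives covariance at most $vI$ (Brascamp and Lieb 1976). So $\mathbb E_\nu\|z\|^2\le dv+\|\mu\|^2$. By Jensen's inequality,

$$e^{\|\mu\|^2/v}\le\mathbb E_\nu e^{\langle\mu,z\rangle/v}\le\frac{e^{\|\mu\|^2/(2v)}}{q(v)},$$

and hence $\|\mu\|^2\le2v\ln(1/q(v))$. Differentiating the Gaussian density gives

$$\frac{\mathrm d}{\mathrm dv}\ln q(v)=\frac{\mathbb E_\nu\|z\|^2-dv}{2v^2}\le\frac{\ln(1/q(v))}{v}.$$

Thus $v\ln(1/q(v))$ is non-decreasing. Writing $q_P=q(1+1/\kappa)$, we obtain $q(1)\ge q_P^{1+1/\kappa}$, and so

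$$q_P-q(1)\le q_P\big(1-q_P^{1/\kappa}\big)\le\frac{q_P\ln(1/q_P)}{\kappa}.$$

Multiply by the value of $h$ on $P$ and sum over the cells. The claim follows because a distribution on $s$ points has entropy at most $\ln s$. □

*Proof of Theorem 1.* Condition on the group and label of every record, and let $M$ be the number of good members of $D$. The other records are independent of $\theta$, so we may treat them as part of the learner's randomness. Apply Claims 3 and 4 to the restriction of the output to $D$, and add the two bounds. Since $\mathbb EM=m$, we get $\mathbb E[TP_D-FP_D]\le B$.

Half of each group is good, so

$$2\,\mathrm{Accuracy}-1=(1-p)(TP_A-FP_A)+p(TP_D-FP_D)\le TP_D-FP_D+U.$$

Finally, bad applicants have the same feature distribution in both groups. A group agnostic classifier therefore has $FP_A=FP_D$, which gives the last assertion. □

### 3.3 General Case

In the population above, a quadratic test on $\|x\|$ is fair and needs no data, and one might regard that test as interpretable. We now give a population for which no short description helps.

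Let $K\ge\kappa^2$, and draw a second unknown shift $\phi\sim N(0,I/K)$ independently of $\theta$. With $g\sim N(0,I)$ drawn afresh for each applicant, the features are now

$$\sqrt{\tfrac{\kappa}{\kappa+1}}\,(\theta+g)\ \text{ for good members of }D,\qquad\sqrt{\tfrac{K}{K+1}}\,(\phi+g)\ \text{ for everyone else}.$$

Both have marginal law $N(0,I)$. A learner *uses $b$ bits* if its outputs lie in a fixed set of at most $2^b$ classifiers, which may be arbitrary.

**Theorem 5.** *For this population, every $(\epsilon,\delta)$-private learner that uses $b$ bits satisfies the conclusions of Theorem 1 with*
$$B=\frac{2\epsilon m}{\kappa}+\sqrt{\frac bK}.$$
*On the other hand, for every $\alpha\in(0,1)$ there is $C$ such that the following exist when $d\ge CK$:*

1. *if $m\ge C$, an $\alpha$-successful learner that uses $C\kappa^2$ bits;*
2. *if $\epsilon n\ge CK$, an $\alpha$-successful $(\epsilon,0)$-private learner that uses $CK$ bits;*
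3. *a fixed classifier with error $p/2$.*

For example, take $m$ to be a large constant, $\kappa$ a much larger constant, and $K=\epsilon n/C$. As $n$ grows, a fair and accurate model needs $O(1)$ bits without privacy and $\Theta(\epsilon n)$ bits with it. The learner can describe the few good members of $D$, which violates privacy, or describe everyone else, which violates simplicity.

*Proof of the lower bound.* Let $z_0\sim N(0,I)$ be independent of the output $h$. After rescaling, Claim 3 gives $\mathbb E[TP_D]-\mathbb E\,h(z_0)\le2\epsilon m/\kappa$.

A fresh bad applicant has features $x=\sqrt\lambda\,u+\sqrt{1-\lambda}\,g$, where $u=\sqrt K\phi$ and $\lambda=1/(K+1)$. Write $H$ for differential entropy. The entropy power inequality, in the form given by Lieb (1978), yields

$$H(x\mid h)\ge\lambda H(u\mid h)+(1-\lambda)H(g).$$

Since $x$, $u$ and $g$ are all standard Gaussian vectors, this is the strong data processing inequality $I(h;x)\le\lambda I(h;u)$. Also $I(h;u)\le b\ln2$. Pinsker's inequality gives $\mathbb E\,h(z_0)-\mathbb E[FP_D]\le\sqrt{b/K}$. Add the two bounds and conclude as in Theorem 1. □

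## 4 Trade-Offs for Every Family of Finite VC Dimension

**Informal Version of Result** In Section 3, enough data removes the conflict. We now give a problem where no amount of data does. On some population, a private learner with a finite-VC range must treat almost everyone in a cell identically. Approximate fairness then forces an almost constant classifier.

### 4.1 Setup

An applicant lies in one of $\ell$ *base cells*, which determines the group, and has further features $t\in\{0,1\}^d$. We order these feature vectors as binary numbers.

A *table* is a joint distribution of the base cell and the label. A population consists of a table and an independent distribution $\nu$ for $t$. We call $\nu$ *$\tau$-spread* if no feature vector has mass above $\tau$. The learner may know the table, but does not know $\nu$.

Classifiers in this section are deterministic, so identical applicants receive identical decisions. We write $h(j,t)$ for the decision in base cell $j$. Condition (1) and the restriction $\epsilon\le1$ are no longer assumed.

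We use one standard fact. If $\mathcal H$ has VC dimension at most $v$, its dual has VC dimension below $2^{v+1}$ (Assouad 1983). The packing bound of Haussler (1995) then gives the following.

**Fact** (Packing). *Let $\mu$ be any distribution on $\mathcal H$, and let $0<\eta<1$. A set of inputs whose pairwise disagreement probabilities under $\mu$ all exceed $\eta$ has size at most $(44/\eta)^{2^{v+1}}$.*

### 4.2 Result

**Theorem 6.** *For all positive integers $n,v,\ell$, all $\epsilon\ge0$, and all $\tau,\beta\in(0,1)$, there is $d_0$ such that the following holds for $d\ge d_0$. Fix any table, and any $(\epsilon,\delta)$-private learner on $n$ records whose range has VC dimension at most $v$. There is a $\tau$-spread $\nu$ such that, for every base cell $j$,*
$$\Pr[h(j,t)\ne h(j,t')]\le\frac{n\delta}{3}+\beta.$$
*Here $h$ is the output on an i.i.d. sample from the population, and $t,t'\sim\nu$ are independent.*

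We first pass to a set of feature vectors on which disagreement probabilities depend only on order. Finite VC dimension then forces agreement between two points with no training point between them. Privacy allows us to cross one training point at a cost of about $\delta$.

*Proof.* Put $\eta=\beta/(4ne^\epsilon)$, and let $L$ be an integer exceeding the packing bound.

For a set $S$ of $n$ feature vectors, let $\mu_S$ be the law of the output when the records carry these vectors in random order, with base cells and labels drawn from the table. If $S'$ is obtained by replacing one element of $S$, then $\mu_S$ and $\mu_{S'}$ satisfy the privacy inequality. Define the pseudometrics

$$\rho_S^j(t,t')=\Pr_{h\sim\mu_S}[h(j,t)\ne h(j,t')].$$

Divide $[0,1]$ into finitely many intervals of length at most $\eta$. Colour each set $T=\{t_1<\dots<t_{n+2}\}$ by recording, for every $j$ and every $i<i'$, the interval containing

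$$\rho^j_{T\setminus\{t_i,t_{i'}\}}(t_i,t_{i'}).$$

The number of colours does not depend on $d$. By Ramsey's theorem, for large $d$ there is a set $W$ of any prescribed size whose $(n+2)$-subsets all have the same colour.

Let $w$ be the largest element of $W$, and let $V$ consist of every second element of $W\setminus\{w\}$. We prescribe the size so that

$$|W|\ge n+L,\qquad |V|\ge\max\{1/\tau,\ 2(n+2)^2/\beta\}.$$

Fix $j$. Consider an $n$-set $S\subset W$ and points $t<t'$ of $W\setminus S$, with $k$ elements of $S$ between them.

**Case 1** $k=0$:

Suppose $i$ elements of $S$ lie below $t$. Take any $n+L$ elements of $W$, and let $S^*$ consist of the lowest $i$ and the highest $n-i$. By the packing bound, two of the remaining $L$ elements are within $\eta$ under $\rho^j_{S^*}$. They occupy the same positions relative to $S^*$ as $t,t'$ do relative to $S$. The colours agree, so $\rho_S^j(t,t')\le2\eta$.

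**Case 2** $k=1$, and $w\notin S\cup\{t,t'\}$:

Replace the element of $S$ between $t$ and $t'$ by $w$. Case 1 and privacy give $\rho_S^j(t,t')\le2\eta e^\epsilon+\delta$.

**Case 3** $k\ge1$, and $S\cup\{t,t'\}\subseteq V$:

Between any two consecutive elements of $S$ lies an element of $W\setminus V$. We can therefore go from $t$ to $t'$ in $k$ steps, each covered by Case 2. The triangle inequality gives $\rho_S^j(t,t')\le k(2\eta e^\epsilon+\delta)$.

Thus $\rho_S^j(t,t')\le k\delta+\beta/2$ whenever all $n+2$ points are distinct and lie in $V$. Let $\nu$ be uniform on $V$. The $n+2$ draws are distinct except with probability at most $\beta/2$. Given that they are distinct, each training point lies between the two test points with probability $1/3$. Hence $\mathbb Ek=n/3$, and the theorem follows. □

**Remark.** *The term $n\delta/3$ is exact. Suppose $n\delta\le1$. With probability $n\delta$, output the threshold at a uniformly chosen record, and otherwise output a constant. This learner is $(0,\delta)$-private, and its disagreement probability tends to $n\delta/3$ as $\tau\to0$.*

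### 4.3 Adding Fairness

Consider the following table. The groups have equal mass, and half of each is good. Everyone takes a test, which bad applicants always fail. Good applicants pass with probability $3/4$ in $A$ and $1/2$ in $D$. The four base cells record the group and the test result.

A classifier is *$\alpha$-fair* for demographic parity, equal opportunity, or equalised odds if, respectively, the gap in acceptance rates, the gap $|TP_A-TP_D|$, or $U$ is at most $\alpha$.

**Theorem 7.** *Let $0<\alpha\le1/30$, and consider this table with an unknown $\alpha^3$-spread $\nu$. Each guarantee below holds with probability at least $1-\alpha$.*

1. *(Fair and simple.) From $O(\alpha^{-2}\log(1/\alpha))$ records, a learner whose range has VC dimension one is $\alpha$-fair in all three senses, with accuracy at least $3/4-\alpha$.*
2. *(Fair and private.) A learner that ignores the data achieves the same fairness and accuracy.*
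3. *(Simple and private.) A fixed classifier has accuracy $13/16$.*
4. *(Not all three.) Let $n,v,\epsilon$ be finite, let $n\delta\le\alpha^2/2$, and let $d$ be large enough. For every $(\epsilon,\delta)$-private learner whose range has VC dimension at most $v$, there is a $\nu$ on which its output either has accuracy at most $1/2+\alpha$ or is $\alpha$-fair in none of the three senses.*

*Proof of part 4.* Apply Theorem 6 with $\tau=\alpha^3$ and $\beta=\alpha^2/12$. Let $r_j$ be the acceptance rate in base cell $j$. Then

$$\mathbb E\min\{r_j,1-r_j\}\le\mathbb E[2r_j(1-r_j)]\le\alpha^2/4.$$

By Markov's inequality, with probability at least $1-\alpha$ all four rates are within $\alpha$ of $0$ or $1$. Round them to obtain a classifier $\bar h$ that is constant on base cells. Accuracy, and each rate in the fairness definitions, change by at most $\alpha$. The possibilities for $\bar h$ are as follows.

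| Accepted within the group | $TP_A$ | $TP_D$ | Acceptance rate in $A$ | Acceptance rate in $D$ |
|---|---|---|---|---|
| Nobody | 0 | 0 | 0 | 0 |
| Those who pass | 3/4 | 1/2 | 3/8 | 1/4 |
| Those who fail | 1/4 | 1/2 | 5/8 | 3/4 |
| Everybody | 1 | 1 | 1 | 1 |

The two groups may use different rows. Unless $\bar h$ is constant, both its true positive gap and its acceptance gap are at least $1/8$. If $h$ is $\alpha$-fair in any of the three senses, one of these gaps is at most $3\alpha<1/8$. So $\bar h$ is constant, and $h$ has accuracy at most $1/2+\alpha$. □

**Remark.** *An infinite feature space contains finite subsets of every size, so there part 4 holds for every sample size. On finite spaces, the $d_0$ supplied by Ramsey's theorem is a tower. Tower-type growth is unavoidable when $\delta>0$, because private quantiles need only a number of records polynomial in $\log^*d$ (Kaplan et al. 2020).*

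## 5 Conclusion and Future Work

Checking fairness, interpretability, and privacy in pairs does not establish that they can be met together. On Gaussian populations, we determined the cost of meeting all three up to constants: the learner pays in examples, or in the logarithm of the number of cells. For deterministic classifiers on an infinite feature space, the cost is infinite for every family of finite VC dimension.

These theorems exhibit the conflict in specific problems, and do not say that it occurs in every problem. Each also has its own restriction. Theorem 1 concerns convex cells. The separation in Theorem 5 needs a rare minority. Theorem 7 excludes lotteries at decision time and needs a very large feature space.

It would be interesting to extend Theorem 1 from partitions to overlapping local explanations, which would cover post-hoc explanations of black-box models. Another direction is to characterise the families of populations on which all three requirements are compatible.

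## Appendix

**Organisation** Section 6 gives the learners promised in Theorems 2 and 5. Section 7 gives those promised in Theorem 7.

## 6 Trade-Offs on Gaussian Populations (continued)

Every classifier below accepts credential holders, so we describe only the test applied to other applicants. Probabilities include the draw of the unknown shifts.

**Claim 8.** *Suppose $M\ge1$ records have a designated type, specified by group and label, and features drawn from $N(\theta,I)$, where $\theta\sim N(0,I/\kappa)$. For $k\le d$, an $(\epsilon,0)$-private algorithm that uses only these records selects one of $2^k$ fixed linear tests with the following properties.*

- *A fresh applicant of that type fails with probability at most $8\kappa/k+2k/(\epsilon M)+\sqrt{k/M}$.*
- *An independent draw from $N(0,\sigma^2I)$, with $\sigma^2\le2$, passes with probability at most $32\kappa/k$.*

*Proof.* For $w\in\{\pm1\}^k$, use the test $\sum_{j\le k}w_jx_j\ge k/(4\sqrt\kappa)$. The second property holds for every $w$, by Chebyshev's inequality.

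For $w_j=\mathrm{sign}(\theta_j)$ and $x\sim N(\theta,I)$, the sum has mean $\sqrt{2/\pi}\,k/\sqrt\kappa$ and variance at most $2k$. This test is therefore failed with probability at most $8\kappa/k$.

Let $N_w$ be the number of designated records that pass test $w$. Select $w$ with probability proportional to $e^{\epsilon N_w/2}$. Replacing any record changes each $N_w$ by at most one, so this is $(\epsilon,0)$-private (McSherry and Talwar 2007). The selection has entropy at most $k\ln2$, which gives $\mathbb EN_w\ge\max_{w'}N_{w'}-2k/\epsilon$.

Finally, given $\theta$, Hoeffding's lemma bounds the expected largest excess of true over empirical failure rate, among the $2^k$ tests, by $\sqrt{k/M}$. Adding the three terms proves the first property. □

*Proof of Theorem 2.*

**Part 1.** Except with probability $e^{-m}$, the sample contains a good member of $D$, with features $x_1$. Accept if $\langle x_1,x\rangle\ge d/(2\kappa)$. For a bad applicant, this statistic has mean $0$ and variance at most $2d$. For a good member of $D$, it has mean $d/\kappa$ and variance at most $5d$. By Chebyshev's inequality, the two error probabilities sum to at most $28\kappa^2/d$.

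**Part 2.** Let $r_0^2=d(1+\frac1{3\kappa})$ and $r_1^2=d(1+\frac2{3\kappa})$. By Chebyshev's inequality, bad applicants have $\|x\|\le r_0$ and good members of $D$ have $\|x\|\ge r_1$, with failure probabilities summing to at most $90\kappa^2/d$. Also $r_1^2/r_0^2\ge1+1/(4\kappa)$.

Draw $g_1,\dots,g_L$ independently from $N(0,I)$, and accept if some $\langle g_i,x\rangle\ge tr_1$. This is a rule list with $L+1$ convex cells.

Let $Q$ be the standard Gaussian upper tail. A point of norm at least $r_1$ is rejected with probability at most $e^{-LQ(t)}$. Since $Q(t)e^{t^2/2}$ is decreasing, a point of norm at most $r_0$ is accepted with probability at most

$$LQ(tr_1/r_0)\le LQ(t)\,e^{-t^2/(8\kappa)}.$$

Put $\Lambda=\ln(4/\alpha)$, and choose

$$t^2=8\kappa\ln\frac{4(\Lambda+1)}{\alpha},\qquad L=\Big\lceil\frac{\Lambda}{Q(t)}\Big\rceil.$$

Both probabilities are then at most $\alpha/4$, and $\ln(L+1)=O_\alpha(\kappa)$.

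**Part 3.** Accept only credential holders. The errors are exactly the good members of $D$.

**Part 4.** Apply Claim 8 to the good members of $D$, with $k=\lceil80\kappa/\alpha\rceil$. There are at least $m/2$ of them except with probability $e^{-m/8}$.

In each part, a large enough $C$ gives the stated guarantee. □

*Proof of parts 1–3 of Theorem 5.* For part 1, let $w$ consist of the signs of the first $k$ features of one good member of $D$. If the sample has no such member, use a fixed $w$. For a fresh applicant, the terms $w_jx_j$ are independent and have variance at most one. Their mean is $\sqrt{2/\pi}/(\kappa+1)$ for a good member of $D$, and $0$ for a bad applicant. Threshold their sum halfway between its two means. The error probabilities are $O(\kappa^2/k)$, so $k=O_\alpha(\kappa^2)$ suffices.

For part 2, multiply all features by $\sqrt{(K+1)/K}$. Apply Claim 8, with $K$ in place of $\kappa$ and $k=\lceil80K/\alpha\rceil$, to all records other than good members of $D$. There are at least $n/2$ of these except with probability $e^{-n/8}$. A fresh good member of $D$ is independent of them, and has rescaled features with law $N(0,(1+1/K)I)$. Accepting those who fail the selected test is therefore $\alpha$-successful when $C$ is large enough.

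For part 3, accept only credential holders. □

## 7 Trade-Offs for Every Family of Finite VC Dimension (continued)

*Proof of parts 1–3 of Theorem 7.* For $R\subseteq\{0,1\}^d$, let $h_R$ accept the members of $D$ who pass the test, and the members of $A$ who pass and have $t\in R$. Then

$$FP_A=FP_D=0,\qquad TP_D=\tfrac12,\qquad TP_A=\tfrac34\nu(R).$$

If $|\nu(R)-2/3|\le\alpha$, then $h_R$ is $\alpha$-fair in all three senses and has accuracy at least $3/4-\alpha$.

For part 1, let $R$ be the initial segment ending at the empirical $2/3$-quantile. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\alpha^{-2}\log(1/\alpha))$ records give $|\nu(R)-2/3|\le\alpha/2+\alpha^3\le\alpha$ with probability at least $1-\alpha$. These classifiers are nested, so they have VC dimension one.

For part 2, place each feature vector in $R$ independently with probability $2/3$. Then $\nu(R)$ has mean $2/3$ and variance at most $\sum_t\nu(t)^2\le\alpha^3$. Chebyshev's inequality gives the result.

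For part 3, accept exactly those who pass. The accuracy is $\frac12(\frac78+\frac34)=\frac{13}{16}$. □
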